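# Release thresholds may fail to exist for insecticide-susceptible *Wolbachia*-infected mosquitoes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Releases of mosquitoes infected by *Wolbachia* are usually planned around a threshold: if a release establishes the infection, a larger one is expected to do so too. We test this expectation on the model of Mendelian and maternal inheritance of Pérez Estigarribia, Bliman and Schaerer. We take the wild population to be insecticide-resistant and the released strain susceptible, with an insecticide acting on larvae only and an infection that shortens adult life. A threshold, possibly infinite, exists when crowding reduces all recruitment rates by the same factor. Otherwise it may not. For suitably constructed rates, with all genotypes viable, success and failure alternate exactly at any odd number of prescribed release ratios larger than one. We also show that releasing infected mosquitoes can eliminate the infection. If the low-density recruitment of heterozygotes is below an explicit critical value, a large enough release does so from any state that still contains uninfected mosquitoes. Above this value, a large enough release establishes the infection.

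## I. Introduction

Cytoplasmic incompatibility favours *Wolbachia* only when the bacterium is frequent enough, as has been known since Caspari and Watson [1]. In several models without host genetics the flow is monotone [2], [3], and this yields a minimal successful release size [3]. Insecticide resistance complicates the picture. It may be used to assist the infection [4], and it explains the failure of a susceptible strain in Rio de Janeiro [5]. Minimal release ratios for susceptible strains have been computed numerically in [6], where the effects of larval density on fitness are taken into account.

Pérez Estigarribia, Bliman and Schaerer [7] combined Mendelian inheritance of resistance with maternal inheritance of *Wolbachia*. They observed that susceptible releases create a tension between spreading the bacterium and spreading resistance, and gave feedback laws that achieve both under a condition on the rates. Their observation raises a question that, to our knowledge, has not been studied: *can one release too many infected mosquitoes?* We show that one can. The successful release sizes may form arbitrarily many intervals, and the strain that installs the infection may also remove it. By contrast, the usual way to reverse a population replacement is to release wild-type insects, see *e.g.* [8].

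The model is recalled in Section II, and balance equations are derived in Section III. In Section IV we prove that a threshold exists under proportional larval competition, by using the allele frequency as a clock. Section V contains the main result, the construction of rates with a prescribed set of successful releases. Section VI gives the outcome of massive releases, apart from one equality case. An example with affine larval mortality follows in Section VII. Three elementary lemmas are proved in the Appendix.

## II. Controlled model

### A. State variables and equations

In [7], $A^\eta_i$ is the density of adults with infection status $\eta=U,W$ (uninfected, infected) and genotype $i=1,2,3$, that is $(r,r)$, $(r,s)$, $(s,s)$. The allele $r$ confers resistance. We make two restrictions throughout.

- The wild population is resistant: $A^U_2=A^U_3=0$. The dynamics preserves this property.
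- The insecticide acts on larvae only, so that the adult mortality rates $\mu^U,\mu^W$ do not depend on the genotype.

Put
$$U:=A^U_1,\quad R:=A^W_1+\tfrac12A^W_2,\quad S:=A^W_3+\tfrac12A^W_2,\quad W:=R+S,\quad n:=U+W.$$
The heredity functions of [7] are then $U^2/n$ for the uninfected, and $(U+R)R/n$, $(U+2R)S/n$, $S^2/n$ for the three infected genotypes. Let $m_0,m_1,m_2,m_3$ be the corresponding recruitment rates. When infected susceptible adults are released at rate $v\ge0$, the six-dimensional model of [7] reduces exactly to
$$
\begin{aligned}
\dot U&=m_0\frac{U^2}{n}-\mu^UU,\\
\dot R&=\frac{m_1(U+R)R+m_2(\frac12U+R)S}{n}-\mu^WR,\\
\dot S&=\frac{m_2(\frac12U+R)S+m_3S^2}{n}-\mu^WS+v.
\end{aligned}\tag{1}
$$
The $m_i$ are evaluated at the larval density $b$. With $\nu>0$ the maturation rate, $b$ is defined by
$$\nu b=\frac{m_0(b)U^2+m_1(b)(U+R)R+m_2(b)(U+2R)S+m_3(b)S^2}{n}.\tag{2}$$

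### B. Assumptions on the rates

We always assume the following.

- The $m_i:\mathbb R_+\to(0,\infty)$ are $C^1$ and strictly decreasing, with limit zero.
- $m_0\ge m_1>m_2\ge m_3$.
- $\mu^U>0$, $\ \delta:=\mu^W-\mu^U>0$, and $m_1(0)>\mu^W$.

All such rates occur in [7]. Indeed, take a common fertility $\omega\ge m_0(0)$ and larval mortalities $\nu\omega/m_i-\nu$. The absent uninfected genotypes $i=2,3$ can be given the recruitment rates $m_0m_i/m_1$.

Equation (2) has a unique solution $b$. It is a $C^1$ function of the nonzero state, and it increases when the state is multiplied by a factor larger than one.

### C. Successful releases

For $v\equiv0$, system (1) has an uninfected equilibrium $E^U=(U^*,0,0)$ and an infected one $E^W=(0,W^*,0)$. Here $U^*=\nu b^U/\mu^U$ and $W^*=\nu b^W/\mu^W$, where $m_0(b^U)=\mu^U$ and $m_1(b^W)=\mu^W$.

**Definition 1 (Success set).** A trajectory *succeeds* if it converges to $E^W$, and *fails* if it converges to $E^U$. The *success set* $\mathcal S$ is the set of release ratios $N>0$ for which the trajectory starting from $(U^*,0,NU^*)$, with $v\equiv0$, succeeds.

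## III. Balance equations

For $U,W>0$ we use the ratios
$$\rho:=\frac RU,\qquad \sigma:=\frac SU,\qquad x:=\frac WU=\rho+\sigma,\qquad q:=\frac RW,\qquad p:=\frac{U+R}{n}.$$
Thus $q$ is the frequency of resistance among the infected, and $p\ge q$ is its frequency in the whole population. The formulas below follow directly from (1) and (2).

### A. Evolution of the resistant alleles

Whatever the input $v$,
$$\dot\rho=p\,f(\rho,b)+(1-p)\,g(\rho,b),\tag{3}$$
where
$$f(\rho,b):=\rho\Big(m_1(b)-\delta-\frac{m_0(b)}{1+\rho}\Big),\qquad g(\rho,b):=\frac{m_2(b)}2+(m_2(b)-\delta)\rho .$$
The function $f$ describes competition between resistant mosquitoes. The function $g$ describes the transfer of resistance to the infected when almost all mates are susceptible. Note that $g\ge-\delta\rho$.

### B. Evolution of the infected and total populations

For $v\equiv0$,
$$\frac{\dot U}{U}=\frac{m_0}{1+x}-\mu^U,\qquad \frac{\dot W}{W}=\frac{\ell+xQ}{1+x}-\mu^W,\qquad \dot q=\frac{H_0+xH_1}{1+x},\tag{4}$$
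where
$$
\begin{aligned}
\ell&:=m_1q+m_2(1-q),\\
Q&:=m_1q^2+2m_2q(1-q)+m_3(1-q)^2,\\
H_0&:=(1-q)\big[(m_1-\tfrac12m_2)q+\tfrac12m_2(1-q)\big],\\
H_1&:=q(1-q)\big[(m_1-m_2)q+(m_2-m_3)(1-q)\big].
\end{aligned}
$$
Both $\ell$ and $Q$ lie in $[m_1q^2,m_1]$. Still for $v\equiv0$,
$$\frac{\dot x}{x}\le m_1-\delta-\frac{m_0}{1+x},\qquad -m_0-\delta\sigma\le\dot\sigma\le(m_2-\delta)\sigma.\tag{5}$$
Last, for any input,
$$\dot n=\nu b-\mu^UU-\mu^WW+v,\qquad \tfrac34m_3(b)\,n\le\nu b\le m_0(b)\,n.\tag{6}$$

## IV. Existence of a threshold under proportional competition

**Theorem 1 (Release threshold).** Assume that $m_i(b)=k_i\varphi(b)$ for constants $k_i$ and a common function $\varphi$, and that $v\equiv0$. Fix $U_0>0$ and $q_0\in[0,1)$. Then there is $N_c\in(0,+\infty]$ such that the trajectory starting from $U_0\,(1,\,q_0N,\,(1-q_0)N)$ succeeds if and only if $N>N_c$. In particular, $\mathcal S$ is an open half-line or is empty. ■

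The recruitment rates simulated in [7] have this form, although adult mortality there also depends on the genotype. The proof compares two trajectories at equal allele frequency instead of at equal time.

*Proof:* Let $\bar\ell,\bar Q,\bar H_0,\bar H_1$ be the quotients of $\ell,Q,H_0,H_1$ by $\varphi(b)$. They depend on $q$ only, and $\bar H_0>0$ on $[0,1)$. By (4) and Lemma A.2, $q$ increases strictly from $q_0$ to $1$, so it may serve as independent variable. Put
$$\xi_1:=\ln x,\qquad \xi_2:=\mu^U\ln W-\mu^W\ln U .$$
The death terms cancel in $\dot\xi_2$, and (4) gives
$$\frac{d\xi_1}{dq}=\frac{\bar\ell+x\bar Q-k_0-\delta(1+x)/\varphi(b)}{\bar H_0+x\bar H_1},\qquad
\frac{d\xi_2}{dq}=\frac{\mu^U\bar Qx-(\mu^Wk_0-\mu^U\bar\ell)}{\bar H_0+x\bar H_1}.\tag{7}$$

At fixed $(q,\xi_1)$, increasing $\xi_2$ decreases $U=e^{(\mu^U\xi_1-\xi_2)/\delta}$ and leaves all proportions unchanged. Hence $b$ decreases, and the first right-hand side in (7) increases.

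The second right-hand side depends on $(q,x)$ only. Its derivative in $x$ has the sign of $\mu^U\bar Q\bar H_0+(\mu^Wk_0-\mu^U\bar\ell)\bar H_1$, which is positive because $\bar\ell\le k_0$.

Kamke's theorem (see [9]) states that a possibly nonautonomous $C^1$ system on $\mathbb R^2$, whose Jacobian has nonnegative off-diagonal entries, preserves the componentwise order in forward time. It applies to (7). The initial values of $\xi_1$ and $\xi_2$ both increase with $N$, so $x$ is nondecreasing in $N$ at each $q\in[q_0,1)$.

By Lemma A.3, success is equivalent to $x\to\infty$. It is therefore inherited by larger $N$. By the same lemma, success is an open condition and small $N$ fail. □

## V. Success sets with several components

### A. Main result

**Theorem 2 (Prescribed success set).** Let $K$ be odd and $1<N_1<\dots<N_K$. There exist smooth rates satisfying the assumptions of Section II-B for which
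$$\mathcal S=(N_1,N_2)\cup(N_3,N_4)\cup\dots\cup(N_K,+\infty),$$
and every release ratio outside the closure of $\mathcal S$ fails. These rates also satisfy
$$m_3(0)>\mu^W,\qquad \mu^U+m_3(b^W)-\mu^W>0.\tag{8}$$
■

The first inequality in (8) says that all genotypes are viable. The second is the condition on the rates in the feedback theorem for susceptible releases [7, Theorem 9]. These conditions thus put no bound on the number of alternations. Under (8), the success set must contain a half-line, by Theorem 3 below.

The mechanism is as follows. The released strain will leave few surviving offspring, and density dependence will be weak, both of order $\varepsilon$. A release of ratio $N$ first reduces the wild population by a factor close to $e^{-N}$, and leaves about $\varepsilon N$ resistant infected mosquitoes per wild one. A slow competition follows, whose threshold depends on density. We choose the cost of infection so that this threshold crosses $\varepsilon N$ at the prescribed places.

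The slow-fast decomposition and the cone estimate used below are classical ideas of singular perturbation theory [10]. We prove the estimates we need.

### B. Construction of the rates

We build a family indexed by $\varepsilon>0$ and by $\lambda$ in the cube $\Lambda:=\prod_j[N_j-\kappa,N_j+\kappa]$. All estimates will be uniform in $\lambda$.

Let $\psi:\mathbb R\to[0,1]$ be smooth, equal to $1$ near $[N_1,N_K]$, and supported in a compact interval $J\subset(1,\infty)$. Put
$$P(y):=-\prod_{j=1}^K(y-\lambda_j),\qquad Z(y):=\lambda_1+\int_{\lambda_1}^y\psi\,(1+\gamma P').$$
Choose $\gamma>0$ small, and then $\kappa>0$ small. One has $Z=y+\gamma P$ near $[\lambda_1,\lambda_K]$. Within $J$, one has $Z\ge y+\gamma P$ to the left of this interval and $Z\le y+\gamma P$ to the right. Outside $J$, $Z$ is locally constant. Therefore:

- $Z>1$ and $0\le Z'<Z$ on $\mathbb R$.
- The function $w_0(N):=N/Z(N)-1$ has the sign of $\prod_j(N-\lambda_j)$.
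- The intervals $I_j:=[\lambda_j-\kappa,\lambda_j+\kappa]\subset J$ are disjoint, and $|w_0'|\ge c_0>0$ on them.

Next take a smooth $h:\mathbb R\to\mathbb R$ with $h'>0$, $h(-\infty)=-\infty$, $h(0)=-1$, $h(1)=0$, and $h(y)+e^{-y}$ constant for large $y$. Define
$$G_0:=Z+Z(0)\,h,\qquad G_1:=Z(0)\,h\,\Big(1-\frac{Z'}Z\Big).\tag{9}$$
Then $G_0(0)=0$ and $G_0'>0$. We take $h'/h$ so large on $J$ that $G_1'>0$ everywhere.

Since $G_0-G_1=Z+Z(0)hZ'/Z$, there is $M>\max J$, depending on $h$ only through $h|_J$, such that
$$1<Z\le G_0-G_1\le M-1.\tag{10}$$
Put $B:=12M+2$. We choose $h$ to the right of $J$ so that $h(B+1)\ge B+2$.

Last, let $\chi:\mathbb R_+\to[0,1]$ be smooth and nonincreasing, with $\chi(0)=1$ and $\chi(b)=0$ for $b\ge e^{-B-2}$. Set $\nu=\mu^U=1$, $\delta=\varepsilon^2$, and
$$m_0(b):=e^{\varepsilon G_0(-\ln b)},\qquad m_1(b):=e^{\varepsilon G_1(-\ln b)},\qquad m_2=m_3:=\big[2\varepsilon(1-\chi)+(1-\varepsilon^2)\chi\big]m_1 .$$
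The exponents are affine in $b$ near $0$, so the rates are smooth on $\mathbb R_+$. For small $\varepsilon$ they satisfy Section II-B, and $U^*=1$. They also satisfy (8), because $G_1(+\infty)>0$ and $m_3(b^W)\ge2\varepsilon\mu^W>\varepsilon^2$.

### C. Proof of Theorem 2

We follow the trajectory starting from $(1,0,N)$, with $v\equiv0$ and $\varepsilon$ small. By Lemma A.1, $U\le1$ and the set $\{n\le B+1\}$ is positively invariant.

*Step 1: two tests.* We claim the following.

(F) If $x\le\varepsilon$ at some time, the trajectory fails.

(S) If $n\le B+1$ and $\rho\ge\varepsilon M$ at some time, the trajectory succeeds.

By (10), $m_0\ge(1+\varepsilon)m_1$. Hence (5) gives $\dot x\le-\delta x$ when $x\le\varepsilon$, and (F) follows from Lemma A.3.

When $n\le B+1$, (6) gives $b\le2(B+1)$. So $m_i=1+\varepsilon G_i+O(\varepsilon^2)$ uniformly, for $i=0,1$. By (10), $f\ge\varepsilon\rho/2$ for $\rho\ge\varepsilon M$. Also $g(\varepsilon M,b)>0$, because $m_2\ge2\varepsilon m_1$. By (3) the inequality $\rho\ge\varepsilon M$ persists, and $\dot\rho/\rho\ge p\varepsilon/2-(1-p)\delta$. As $p\to1$, we get $\rho\to\infty$. This proves (S).

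A failing or succeeding trajectory eventually passes the corresponding test with strict inequalities. Hence, for fixed $\varepsilon$, both outcomes are open conditions on $(N,\lambda)$.

*Step 2: every $N\ge B$ succeeds.* By Lemma A.1 there is a time at which $n=B+1$. At that time $x\ge B$. Suppose that $\rho<\varepsilon M$ during the next $4M$ units of time.

Then $\sigma$ starts from at least $B-1=12M+1$. By (5), $\dot\sigma\ge-3$ whenever $\sigma\le B$. So $\sigma\ge1$ on the whole interval, and $1-p\ge1/(2+\varepsilon M)$. Moreover $f=O(\varepsilon^2)$ and $g\ge\varepsilon-O(\varepsilon^2)$ there. Equation (3) yields $\dot\rho\ge\varepsilon/3$, which contradicts the supposition. Thus (S) applies.

*Step 3: slow variables.* From now on $0<N\le B$. Put $y:=-\ln U$, $z:=\rho/\varepsilon$, and
$$Y:=y+\sigma,\qquad \zeta:=z+\sigma.$$
The point $(Y,\zeta,\sigma)$ starts at $(N,N,N)$, and its coordinates stay nonnegative. We work in the box $\mathcal B:=[0,B+1]^2\times[0,B]$.

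Replace $\chi$ by $0$ for a moment. Equation (3) becomes
$$\dot z=pz\Big(m_1-\varepsilon^2-\frac{m_0}{1+\varepsilon z}\Big)+(1-p)\big(m_1+(2\varepsilon m_1-\varepsilon^2)z\big).$$
By the implicit function theorem applied to (2), the equations for $(Y,\zeta,\sigma)$ extend smoothly to a neighbourhood of $\mathcal B\times\{\varepsilon=0\}$. At $\varepsilon=0$ one has $b=e^{\sigma-Y}/(1+\sigma)\ge e^{-B-1}$. For small $\varepsilon$ we thus have $\chi(b)=0$ on $\mathcal B$, and the replacement changes nothing there.

At $\varepsilon=0$,
$$\dot y=\dot z=-\dot\sigma=\frac{\sigma}{1+\sigma},$$
so $\dot Y$ and $\dot\zeta$ vanish. On the invariant plane $\sigma=0$,
$$\dot y=\varepsilon\big(z-G_0(y)\big)+O(\varepsilon^2),\qquad \dot z=\varepsilon z\big(z-G_0(y)+G_1(y)\big)+O(\varepsilon^2).$$
Definition (9) gives the identity
$$z-G_0+G_1-\frac{Z'}{Z}(z-G_0)=(Z-Z')\Big(\frac zZ-1\Big).$$
With $w:=\zeta/Z(Y)-1$, Taylor's formula therefore yields, on $\mathcal B$,
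$$
\begin{aligned}
\dot Y&=\varepsilon\big[Z(Y)w-Z(0)h(Y)+\sigma F_1+\varepsilon F_2\big],\\
\dot w&=\varepsilon\big[(Z-Z')(Y)\,w(1+w)+\sigma F_3+\varepsilon F_4\big],\\
\dot\sigma&=-\sigma\big[(1+\sigma)^{-1}+\varepsilon F_5\big].
\end{aligned}\tag{11}
$$
The $F_i$ are smooth functions of $(Y,w,\sigma,\varepsilon,\lambda)$, bounded together with their first derivatives. The initial value of $w$ is $w_0(N)$.

*Step 4: outcome away from $w=0$.* Fix a small $\eta>0$, such that $|w_0|\ge2\eta$ on $[0,B]$ outside the interiors of the $I_j$. Then take $\varepsilon\le\eta^2$ small.

In $\mathcal B$ one has $\dot\sigma\le-\sigma/(2B+2)$. So $\sigma\le\eta^2$ after a time $t_0$ that depends on $\eta$ but not on $\varepsilon$. By smooth dependence on initial data and parameters, the trajectory stays in $\mathcal B$ up to $t_0$, and
$$Y(t_0)=N+O(\varepsilon),\qquad w(t_0)=w_0(N)+O(\varepsilon),\qquad \sigma(t_0)=O(1),\tag{12}$$
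in the $C^1$ norm with respect to $N$.

After $t_0$, the remainders in the first two brackets of (11) are $O(\eta^2)$. The main term of the first bracket equals $\zeta-G_0(Y)$, which is at most $-1$ when $Y=B+1$. So the trajectory can leave $\mathcal B$ only through $\zeta=B+1$, and it then succeeds by (S). There are three cases.

- *$w\ge\eta$ at some time $t\ge t_0$.* Then $\dot w$ stays bounded below by a positive constant until the trajectory leaves $\mathcal B$. It succeeds.
- *$w\le-\eta$ at some time $t\ge t_0$.* The derivative $\dot w$ is bounded above by a negative constant on $\{\frac1{2M}-1\le w\le-\eta\}$. So the trajectory stays in $\mathcal B$, and eventually $\zeta\le\frac12$. Since $\sigma\to0$, the ratio $x=\varepsilon z+\sigma$ falls below $\varepsilon$. It fails, by (F).
- *$|w|<\eta$ for all $t\ge t_0$.* We then call $N$ *undecided*.

By (12), every $N\in(0,B]$ outside the interiors of the $I_j$ succeeds if $w_0(N)>0$ and fails if $w_0(N)<0$.

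*Step 5: each $I_j$ contains at most one undecided ratio.* Suppose that $N\ne\tilde N$ are two of them. After $t_0$, both trajectories $(Y,w,\sigma)$ lie in the convex set $[0,B+1]\times[-\eta,\eta]\times[0,\eta^2]$. Let $d_Y,d_w,d_\sigma$ be the absolute values of the differences of their coordinates.

Both $h'$ and $Z-Z'$ have positive minima on $[0,B+1]$. The mean value theorem applied to (11) gives, almost everywhere,
$$
\begin{aligned}
\dot d_w&\ge\varepsilon\,(c\,d_w-C\eta\,d_Y-C\,d_\sigma),\\
\dot d_Y&\le\varepsilon\,(-c\,d_Y+C\,d_w+C\,d_\sigma),\\
\dot d_\sigma&\le-\tfrac12d_\sigma+C\varepsilon\eta\,(d_Y+d_w),
\end{aligned}
$$
with $c,C>0$ independent of small $\eta$ and $\varepsilon$. Put
$$\theta:=\min\Big\{1,\frac c{2C},\frac{c_0}2\Big\},\qquad \Theta:=d_w-\theta d_Y-4C\varepsilon d_\sigma .$$
For $\eta$ small enough,
$$\frac{\dot\Theta}{\varepsilon}\ge(c-\theta C-4C^2\varepsilon\eta)\,d_w+(\theta c-C\eta-4C^2\varepsilon\eta)\,d_Y+(1-\theta)C\,d_\sigma\ \ge\ \frac c4d_w\ \ge\ \frac c4\Theta .$$
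By (12), $\Theta(t_0)\ge(c_0-\theta-O(\varepsilon))\,|N-\tilde N|>0$. Hence $\Theta\to\infty$, which contradicts $\Theta\le d_w\le2\eta$.

*Step 6: adjusting the endpoints.* Fix $\varepsilon$ so small that Steps 1 to 5 hold for all $\lambda\in\Lambda$. The two ends of $I_j$ have opposite outcomes, and both outcomes are open conditions. By connectedness and Step 5, exactly one point $\hat N_j(\lambda)\in I_j$ neither succeeds nor fails. The outcome is constant on each side of it in $I_j$. Together with Steps 2 and 4, this gives
$$\mathcal S=(\hat N_1,\hat N_2)\cup\dots\cup(\hat N_K,+\infty),$$
with failure outside the closure.

By openness in $(N,\lambda)$, the bounded map $\hat N_j$ has a closed graph, so it is continuous. Since $|\hat N_j(\lambda)-\lambda_j|\le\kappa$, the map
$$\lambda\mapsto\big(N_j+\lambda_j-\hat N_j(\lambda)\big)_{1\le j\le K}$$
sends $\Lambda$ continuously into itself. Brouwer's theorem provides a fixed point, at which $\hat N_j=N_j$ for every $j$. □

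## VI. Massive releases

We return to general rates and allow any initial state with $U(0)>0$. A *massive release* is one of the following:

- an instantaneous addition of $N$ infected susceptible adults at $t=0$, with $N$ large and $v\equiv0$;
- an input equal to a constant $\bar v$ on $[0,T]$ and to zero afterwards, with $\bar v$ and $T$ both large.

Define
$$m_{\rm crit}:=2\delta\,\frac{m_0(0)-m_1(0)+\delta}{2m_0(0)-m_1(0)+\delta}\in(0,\delta).$$

**Theorem 3 (Elimination or installation of the infection).** Fix any initial state with $U(0)>0$.

1. If $m_2(0)<m_{\rm crit}$, every sufficiently massive release leads to $E^U$.
2. If $m_2(0)>m_{\rm crit}$, every sufficiently massive release leads to $E^W$.

The required lower bounds on $N$, or on $\bar v$ and $T$, depend on the initial state. ■

In the first case, infected mosquitoes remove *Wolbachia* from populations arbitrarily close to $E^W$. During the release almost all resistant females mate with susceptible males and leave few viable offspring. The resistant mosquitoes that last longest are uninfected, and they rebuild the population once the susceptible ones have died.

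Under proportional competition, Theorems 1 and 3 together show that $\mathcal S$ is empty in the first case and is a half-line in the second.

*Proof:* Put
$$\rho_c:=\frac{m_0(0)}{m_1(0)-\delta}-1>0,\qquad \rho_s:=\frac{m_2(0)}{2(\delta-m_2(0))},$$
with $\rho_s:=+\infty$ if $m_2(0)\ge\delta$. For $\rho>0$, $f(\rho,0)$ has the sign of $\rho-\rho_c$, and $g(\rho,0)$ has the sign of $\rho_s-\rho$. The two cases of the theorem are $\rho_s<\rho_c$ and $\rho_s>\rho_c$. Fix $\bar\rho$ strictly between these two numbers.

Let $p_0\in(0,\mu^U/(2m_0(0))]$ be a small constant, depending only on the rates and on $\bar\rho$. By Lemma A.1, $U+R$ is bounded independently of the release. Also $\dot S\ge v-\mu^WS$. For a massive release we thus have $p(1)<p_0$.

Let $t_1$ be the first time after $1$ at which $p=p_0$. It is finite by Lemma A.2, it comes after the end of the release, and it tends to infinity with $N$ or $T$. On $[1,t_1]$ one has $\dot U\le-\mu^UU/2$. Hence
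$$U(t_1)\to0,\qquad n(t_1)=U(t_1)\,\frac{1+\rho(t_1)}{p_0}.\tag{13}$$
By (6), $\dot n\ge-\mu^Wn$ at all times, and $\dot n\le m_0(0)n$ after $t_1$. So if $\rho(t_1)$ stays bounded, then
$$b\to0\ \text{ uniformly on }[t_1-\tau,\,t_1+\tau],\ \text{ for each fixed }\tau>0.\tag{14}$$
Below, $c$ and $C$ denote positive constants that do not depend on the release or on $\tau$.

*Case 1: $\rho_s<\bar\rho<\rho_c$.* For $\rho\ge\bar\rho$ and every $b$, one has $g(\rho,b)\le g(\rho,0)\le-c\rho$ and $f\le m_1(0)\rho$. If $p_0$ is small, (3) gives $\dot\rho\le-c\rho/2$ on $[1,t_1]$ whenever $\rho\ge\bar\rho$. The value $\rho(1)$ is bounded independently of the release, since $\dot\rho\le m_1(0)(1+\rho)$. So $\rho(t_1)\le\bar\rho$ when $t_1$ is large, and (14) holds.

For small $b$ and $\rho\le\bar\rho$, one has $f\le-c\rho$. Both $f$ and $g$ are then negative at $\bar\rho$, so $\rho\le\bar\rho$ persists on $[t_1,t_1+\tau]$. By (3), (5) and $1-p\le\sigma$, on this interval
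$$\sigma\le\frac{1+\bar\rho}{p_0}\,e^{-(\delta-m_2(0))(t-t_1)},\qquad \dot\rho\le-c\rho+C\sigma .$$
For a large fixed $\tau$, this gives $x(t_1+\tau)<\delta/m_0(0)$. The trajectory fails, by Lemma A.3.

*Case 2: $\rho_c<\bar\rho<\rho_s$.* Suppose that a sequence of releases with $t_1\to\infty$ does not succeed. After extraction, either $\rho(t_1)\to\infty$ or $\rho(t_1)$ is bounded.

If $p_0$ and $b$ are small, (3) gives $\dot\rho\ge c$ whenever $\rho\le\bar\rho$ and $p\le p_0$. In the bounded alternative, (14) with $\tau=\bar\rho/c$ then shows that $\rho(t_1)\ge\bar\rho$ far enough along the sequence. In both alternatives we therefore have
$$q(t_1)\ge\frac{R(t_1)}{n(t_1)}\ge\frac{p_0\bar\rho}{1+\bar\rho}.$$
Since $n(t_1)=(U+R)(t_1)/p_0$ is bounded, $b$ is uniformly bounded after $t_1$. Lemma A.2 yields
$$1-p\le1-q\le e^{-c(t-t_1)},\qquad t\ge t_1.\tag{15}$$

If $\rho(t_1)\to\infty$, then $\rho(t_1+\tau)\to\infty$ for each fixed $\tau$, because $\dot\rho\ge-(m_0(0)+\delta)\rho$.

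If $\rho(t_1)$ is bounded, we use (14) again. For small $b$, one has $g(\bar\rho,b)>0$, and $f\ge c\rho$ for all $\rho\ge\bar\rho$. So $\rho\ge\bar\rho$ persists on $[t_1,t_1+\tau]$, where $\dot\rho/\rho\ge c-(c+\delta)(1-p)$. By (15), $\rho(t_1+\tau)\ge\bar\rho\,e^{c\tau-C}$.

Let $c_*$ be the constant of Lemma A.3, and fix $\tau$ large. In both alternatives, far enough along the sequence, $q>1-c_*$ and $x\ge\rho>1/c_*$ at time $t_1+\tau$. By (13), also $U(t_1+\tau)\le e^{m_0(0)\tau}U(t_1)<c_*^2$. Lemma A.3 gives success, a contradiction. □

## VII. An example with affine larval mortality

The rates of Theorem 2 are built for the purpose. The threshold can also be lost with ordinary logistic competition among larvae.

**Proposition 4 (Bounded nonempty success set).** Let $\nu=\mu^U=1$, $\delta=5\varepsilon/4$, and
$$m_0(b)=\frac1{\eta+b},\qquad m_1(b)=\frac1{4\eta+b},\qquad m_2(b)=m_3(b)=\frac1{\varepsilon^{-1}+b}.$$
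If $\varepsilon>0$ is small, and $\eta>0$ is small enough given $\varepsilon$, then $20\in\mathcal S$ and $\mathcal S$ is bounded. ■

These rates come from affine larval mortalities with a common slope. A release of ratio 20 installs the infection. By Theorem 3, a massive release of the same strain at any later date removes it.

*Proof:* Here $\rho_s=2$ and $\rho_c>3$, so $\mathcal S$ is bounded by Theorem 3. Take $N=20$. One has $U^*=1-\eta$. Lemma A.1 and (6) give $U+R\le U^*$, $b^2\le n\le21$ and $\limsup b\le1$.

We first bound $b$ from below, independently of $\eta$. By (5), $\sigma\le1$, and hence $p\ge\frac12$, after the time $(4/\varepsilon)\ln20$. Before that time, $n\ge n(0)e^{-\mu^Wt}$. After it, (2) gives $b\ge\frac34m_1p^2n\ge\frac3{16}m_1n$. If moreover $n\le10^{-2}$, then $b\le0.1$ and $m_1\ge8$, so $\dot n\ge(\frac32-\mu^W)n>0$. Thus $n$, and $b$ by (6), have positive lower bounds that depend on $\varepsilon$ only.

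For small $\eta$ we then have $m_0-m_1\le\varepsilon^2$ along the trajectory. Consequently
$$\frac f\rho\ge\frac{m_1\rho}{1+\rho}-\frac54\varepsilon-\varepsilon^2,\qquad\text{and}\qquad \dot\rho\ge\frac\varepsilon2(1-p)-O(\varepsilon^2)\ \text{ if }\rho\le\tfrac32\varepsilon.\tag{16}$$
Since $S\ge20U^*e^{-\mu^Wt}$, for small $\varepsilon$
$$\int_0^{10}(1-p)\,dt\ge\frac1{\mu^W}\ln\frac{21}{1+20e^{-10\mu^W}}>3.04 .$$
So $\rho$ reaches $\frac32\varepsilon$. At this level $\dot\rho>0$, as two cases show.

- If $b\ge1.1$, then $n\ge1.21$ and $1-p\ge\frac16$. The second inequality in (16) applies.
- If $b\le1.1$, then $m_1\ge0.9$. The first inequality in (16) gives $f\ge\varepsilon\rho/20$ for all $\rho\ge\frac32\varepsilon$. Moreover $g(\frac32\varepsilon,b)>0$.

Hence $\rho\ge\frac32\varepsilon$ persists. Eventually $b\le1.1$, and $p\to1$, so $\rho\to\infty$ by (3). Lemma A.3 concludes. □

## VIII. Conclusion

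For a susceptible strain released into a resistant population under larvicide, the existence of a release threshold depends on the form of larval competition. It holds for proportional competition. For general rates, one successful release size does not guarantee the success of a larger one.

These are results about the model, and we do not claim that the unusual outcomes occur in the field. With the rates used in [7] for the resistant genotypes, $m_{\rm crit}\approx1.3\times10^{-4}\,m_1(0)$. Elimination would then require a larvicide that kills almost all heterozygotes. It also passes through very low densities, where random extinction would matter. We have not treated genotype-dependent adult mortality, endpoints $N_j\le1$ in Theorem 2, or the equality $m_2(0)=m_{\rm crit}$.

## Appendix: Bounds and convergence

**Lemma A.1 (Bounds).** For any input, $X=U$ and $X=U+R$ satisfy $X(t)\le\max\{X(0),U^*\}$. If $v\equiv0$, the same holds for $X=n$, and $\limsup n\le U^*$. ■

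*Proof:* In each case, (1) and (2) give $\dot X\le\min\{\nu b,\,m_0(b)X\}-\mu^UX$. Suppose $X>U^*$. If $b\le b^U$, then $\nu b\le\mu^UU^*$. If $b>b^U$, then $m_0(b)<\mu^U$. So $\dot X<0$. For the last claim, $\dot n$ is bounded above by a negative constant on each compact set $\{a\le n\le n(0)\}$ with $a>U^*$. □

In the next two lemmas, $v\equiv0$ and $U(0),W(0)>0$.

**Lemma A.2 (Selection of resistance).** The frequency $q$ is nondecreasing, and $p,q\to1$. If $q(t_1)\ge q_1>0$ and $b\le\bar b$ after $t_1$, then $1-q\le e^{-c(t-t_1)}$ for $t\ge t_1$, with $c=q_1^2\min_{[0,\bar b]}(m_1-m_2)$. ■

*Proof:* By (4), $\dot q\ge(m_1-m_2)q^2(1-q)$, and $\dot q>0$ at $q=0$. The density $b$ is bounded, by Lemma A.1 and (6). The claims follow by integration and from $p\ge q$. □

**Lemma A.3 (Criteria for success and failure).**

1. A trajectory succeeds if and only if $x\to\infty$. It fails if and only if $x\to0$.
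2. It fails if $x<\delta/m_0(0)$ at some time.
3. There is $c_*\in(0,1)$, depending only on the rates, such that it succeeds if $q>1-c_*$, $x>1/c_*$ and $U<c_*^2$ at some time.

In particular, success and failure are open conditions on the initial state. ■

*Proof:* 1) Necessity is clear. If $x\to\infty$, then $n/W\to1$, and $\dot W/W\ge m_1q^2-\mu^W>0$ when $t$ is large and $n$ is small. If $x\to0$, then $n/U\to1$, and $\dot U>0$ when $t$ is large and $n$ is small. In both cases $\liminf n>0$. The limit set is thus a compact invariant subset of the open $R$ half-axis, or of the open $U$ half-axis. Its extreme points are equilibria, and each half-axis carries only one.

2) By (5), $\dot x/x\le m_0(0)x-\delta$.

3) Choose $c_*$ so small that $c_*m_0(0)\le\mu^U/2$, and that $m_1(b)(1-c_*)^2>\mu^W$ whenever $n\le2c_*$. Let $a$ be the value of $\min\{W,c_*\}$ at the given time. The state then lies in
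$$\{q\ge1-c_*,\ \ W\ge a,\ \ U\le c_*a\}.$$
On this set $\dot q\ge0$ and $\dot U\le-\mu^UU/2$, while $\dot W>0$ where $W=a$. The set is therefore positively invariant, and $x\to\infty$. □
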